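# The Parallel Complexity of Absolute Value Equations and the Conditional Optimality of SOR-Like Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the equation $Ax-|x|=b$ with $\|A^{-1}\|_2\le 1-1/\kappa$, the SOR-like method reduces the error of a given initial vector tenfold in $O(\kappa)$ steps. We prove that any Boolean circuit of size $S$ and depth $d$ can be evaluated by one such error reduction, for an equation with $\kappa=O(d\log^9S)$ whose order is quasi-polynomial in $S$. The matrix is sparse and symmetric, and its inverse is a multiple of itself. Hence, allowing quasi-polynomially many processors and ignoring polylogarithmic factors, parallel time $\kappa^\gamma$ with $\gamma<1$ is attainable if and only if every circuit of depth $d$ can be reduced to depth $d^\gamma$. This would make every polynomial-time problem of length $N$ solvable in space $O(N^\eta)$ for every $\eta>0$. Unless that happens, the exponent $1$ of the SOR-like method is optimal, even among algorithms that read all entries of $A$ and solve linear systems. In the same conditional sense, the square-root dependence on the condition number is optimal for nonnegative quadratic programming.

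## 1. Introduction

This paper concerns the absolute value equation (AVE)

$$Ax-|x|=b,\tag{1}$$

in which $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and the absolute value acts componentwise. It is closely related to linear complementarity problems and to quadratic programming [1, 2]. We work under the standard assumption

$$\|A^{-1}\|\le\nu=1-\frac1\kappa,\tag{2}$$

where the norm is Euclidean and $\kappa\ge2$ is an integer. Then (1) has a unique solution $x^*$.

Iteration methods for (1) differ mainly in the linear algebra done at each step. The generalized Newton method [3],

$$x^{(k+1)}=\bigl(A-\operatorname{diag}(\operatorname{sign}x^{(k)})\bigr)^{-1}b,$$

inverts a new matrix each time. The SOR-like method of Ke and Ma [4],

$$x^{(k+1)}=(1-\omega)x^{(k)}+\omega A^{-1}(y^{(k)}+b),\qquad y^{(k+1)}=(1-\omega)y^{(k)}+\omega|x^{(k+1)}|,\tag{3}$$

inverts only $A$. Li and Wu [5] split $A=D-L-U$ into its diagonal and strictly triangular parts and replaced the first half of (3) by

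$$(D-\omega L)x^{(k+1)}=\bigl((1-\omega)D+\omega U\bigr)x^{(k)}+\omega(y^{(k)}+b).\tag{4}$$

This modified SOR-like method needs only a triangular solve.

For $\omega=1$ and $y^{(0)}=|x^{(0)}|$, method (3) is the Picard iteration [6], with contraction factor $\nu$. Liu, Luo, Chen and Han [7] showed that this parameter minimizes their bound on the convergence factor of (3). The resulting count is $O(\kappa)$ steps per decimal digit. It is natural to ask whether a better splitting, a preconditioner or a Newton-type step can lower the exponent of $\kappa$.

Lower bounds for gradient and matrix-vector methods [8, 9] do not answer this question. They do not cover methods that use the entries of $A$, as (4) does. Moreover, their hard instances are linear systems, which can be solved in polylogarithmic parallel time whatever their condition number [10, 11]. Hardness results for linear programming [12, 13] do concern unrestricted algorithms, but to our knowledge they do not determine the exponent of a Euclidean condition number.

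In this paper, we show that lowering the exponent of $\kappa$ in the parallel time is equivalent to lowering the exponent of the depth of every Boolean circuit. Polylogarithmic factors are ignored, and quasi-polynomially many processors are allowed. The difficulty is that a gate-by-gate simulation by nonexpansive maps can lose a constant fraction of the signal at every level. We construct a simulation, using only orthogonal matrices and absolute values, that keeps almost the whole signal and multiplies the depth by only a polylogarithmic factor.

The closest result in form is due to Harrow, Hassidim and Lloyd [14], who showed that a sublinear dependence on the condition number in quantum matrix inversion would accelerate all quantum circuits. We borrow their damped cyclic embedding and their idea of iterating a speedup. Lemma 3 adapts the sum-check protocol [15], applied level by level as in [16], and the vectors (6) are those of Raz's quantum low-degree extension [17]. The use of folds is in the spirit of Brehm's extension theorem [18].

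We use the following terminology. To *gain one digit* means, given rational data and an initial vector $x^{(0)}$, to compute $\hat x$ with
$$\|\hat x-x^*\|\le\tfrac1{10}\|x^{(0)}-x^*\|.$$
Let $N$ be the input length, with the condition parameter written in unary. A *parallel algorithm* is a family of Boolean circuits of fan-in two, one for each input format and parameter value, that a Turing machine can print in work space $\log^{O(1)}N$. Its size is therefore at most quasi-polynomial, that is, $2^{\log^{O(1)}N}$. Its *time* is its depth. The symbol $\tilde O$ hides a factor $\log^{O(1)}N$. Rational arithmetic, matrix products and matrix inverses take time $\tilde O(1)$ [10, 11]. We write $x_\pm=(|x|\pm x)/2$, and $\oplus$ and $\otimes$ denote concatenation and the Kronecker product.

Section 2 contains the construction and the theorems. Section 3 illustrates the construction, and Section 4 gives conclusions.

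## 2. Parallel Complexity of the AVE

Fix a circuit $\mathcal C$ with one output, whose nodes are inputs, constants and NAND gates. Suppose that it has at most $2^m$ nodes and depth at most $d$, where $m\ge6$ and $1\le d<2^m$. Let $\mathbb F$ be the field of prime order $q$, where $24m^2\le q\le48m^2$, and put
$$\theta=1-4/q.$$
An object is called *known* if it does not depend on the input of $\mathcal C$.

A *layer* is a map $\xi\mapsto\sigma(Q\xi)$ on $\mathbb R^W$. Here $\sigma$ takes the absolute value of a prescribed set of coordinates and leaves the others unchanged. The matrix $Q$ is a permutation matrix times a product of reflections $I-2vv^\top/v^\top v$, whose vectors $v$ have pairwise disjoint supports of size at most $3q^2$. A *network* of width $W$ is a composition of layers, and its depth is their number. Every network $F$ satisfies

$$F(c\xi)=cF(\xi)\ \ (c\ge0),\qquad\|F(\xi)\|=\|\xi\|,\qquad\|F(\xi)-F(\xi')\|\le\|\xi-\xi'\|.\tag{5}$$

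We write $\psi\to\phi$ if one known network maps $\psi$ to $\phi$ for every input of $\mathcal C$. Both vectors may be padded with zeros in known positions. Three rules will be used.

* **(R1)** If $\psi\to\phi$, then $c\psi\oplus\zeta\to c\phi\oplus\zeta$ for $c\ge0$. Different networks may act simultaneously on different summands.
* **(R2)** If $\psi\to\phi$ and $\zeta\ge0$, then $\psi\otimes\zeta\to\phi\otimes\zeta$. Indeed, replace each $Q$ by $Q\otimes I$ and use $|\xi_i\zeta_j|=|\xi_i|\zeta_j$. The vector $\zeta$ need not be known.
* **(R3)** If $\psi,\phi$ are known unit vectors of dimension at most $q$, then $\psi\to\phi$, by the reflection that exchanges $\psi\oplus0$ and $0\oplus\phi$.

Let $\mathbf u=q^{-1/2}(1,\dots,1)^\top\in\mathbb R^q$. By (R2) and (R3), a factor $\mathbf u$ can be attached to or removed from a nonnegative vector in constant depth. Likewise, $c_1\phi\oplus c_2\phi\to(c_1^2+c_2^2)^{1/2}\phi$ for known $c_1,c_2\ge0$ and any $\phi\ge0$. We call this *merging*.

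For known $\alpha\in[0,1]$, the notation $\psi\xrightarrow{\alpha}\phi$ means
$$\psi\to\sqrt\alpha\,\phi\oplus\sqrt{1-\alpha},$$
where the last summand is a single coordinate. When two such relations are composed, their weights $\alpha$ multiply, because the two extra coordinates can be merged.

**Lemma 1.** *Let $\psi_1,\dots,\psi_r,\phi_1,\dots,\phi_r$ be known unit vectors of dimension at most $2q^2$. Suppose that, for some $\tau\le1/2$ and all $i,j$,*
$$\psi_i^\top\psi_j\le\tau\ \ (i\ne j),\qquad\psi_i^\top\phi_j=\tau,\qquad\phi_i^\top\phi_j\ge\tau.$$
*Then a single network of depth $2r$ maps $\psi_i$ to $\phi_i$ for every $i$.*

**Proof.** For a unit vector $v$, the *fold* along $v$ is the map
$$\xi\mapsto\xi-(v^\top\xi)v+|v^\top\xi|\,v.$$
It fixes $\xi$ if $v^\top\xi\ge0$ and reflects it otherwise. It takes two layers and one spare coordinate: exchange $v\oplus0$ and $0\oplus1$ by a reflection, take the absolute value of the spare coordinate, and repeat the reflection.

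Let $v_i$ be the unit vector in the direction of $\phi_i-\psi_i$. Since $v_i^\top\psi_i<0$, the fold along $v_i$ maps $\psi_i$ to $\phi_i$. The hypotheses give $v_i^\top\psi_j\ge0$ for $j\ne i$ and $v_i^\top\phi_j\ge0$ for all $j$, so this fold fixes those vectors. Apply the $r$ folds in succession. ∎

For a function $f$ on $\mathbb F^j$ with values in $\mathbb F$ or $\mathbb F^2$, define the nonnegative unit vector

$$[f]=q^{-j/2}\sum_{z\in\mathbb F^j}e_z\otimes e_{f(z)},\tag{6}$$

where $e_z$ and $e_{f(z)}$ are coordinate vectors. All such functions below have at most $3m+1$ variables.

**Lemma 2.**

*(i) For $f:\mathbb F^j\to\mathbb F$, we have $[f]\to1$ in depth $O(q)$.*

*(ii) Let $f:\mathbb F^j\times\mathbb F\to\mathbb F$ have degree at most two in its last variable. Let $h(z)=\Gamma(z,f(z,\cdot))$, where $\Gamma$ is known and takes values in $\mathbb F$ or $\mathbb F^2$. Then $[f]\xrightarrow{\theta}[h]$ in depth $O(q^3)$.*

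**Proof.** (i) Lemma 1, with $\tau=q^{-1/2}$, gives a network that maps every coordinate vector of $\mathbb R^q$ to $\mathbf u$. Applied simultaneously for all $z$, it maps $[f]$ to $\mathbf u^{\otimes(j+1)}$. These factors can then be removed.

(ii) Fix $z$. For each of the $q^3$ polynomials $\pi$ of degree at most two, put
$$\psi_\pi=0\oplus[\pi],\qquad\phi_\pi=\sqrt\theta\,e_{\Gamma(z,\pi)}\oplus\frac2{\sqrt q}\,\mathbf u^{\otimes2}.$$
Distinct polynomials agree at no more than two points, and $[\pi]^\top\mathbf u^{\otimes2}=q^{-1/2}$. Hence
$$\psi_\pi^\top\psi_{\pi'}\le\frac2q\ \ (\pi\ne\pi'),\qquad\psi_\pi^\top\phi_{\pi'}=\frac2q,\qquad\phi_\pi^\top\phi_{\pi'}\ge\frac4q.$$
Apply Lemma 1 simultaneously to the summands of $[f]=q^{-j/2}\bigoplus_z[f(z,\cdot)]$. After a permutation, the result is
$$\sqrt\theta\,[h]\oplus\sqrt{1-\theta}\,\mathbf u^{\otimes(j+2)}.$$
Removing the factors $\mathbf u$ completes the proof. ∎

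We refer to (i) as *erasing*. For $a:\{0,1\}^r\to\mathbb F$, let
$$\tilde a(t)=\sum_{g\in\{0,1\}^r}a(g)\prod_{i=1}^r\bigl(g_it_i+(1-g_i)(1-t_i)\bigr),\qquad t\in\mathbb F^r,$$
be its multilinear extension. The function $(a\otimes a)(g,g')=a(g)a(g')$ has extension $\tilde a(t)\tilde a(t')$.

**Lemma 3.** *Let $a:\{0,1\}^r\to\mathbb F$, where $r\in\{m,2m\}$. Let $h:\mathbb F^j\to\mathbb F$, with $j+r\le3m+1$, be such that each $h(z)$ is a known affine function of the values of $a$. Then*

$$[\tilde a]\xrightarrow{\theta^r}[h].\tag{7}$$

*If $r=m$, then also*

$$[\tilde a]\xrightarrow{\theta^{m+1}}[\tilde a]\otimes[\tilde a],\qquad[\tilde a]\xrightarrow{\theta^{m+1}}[\widetilde{a\otimes a}].\tag{8}$$

*Each network has depth $O(mq^3)$.*

**Proof.** Adding a known function of $z$ to $h$ only permutes the coordinates of $[h]$. We may therefore assume that $h(z)=\sum_gc_z(g)a(g)$ with known $c_z$. Put $h_r(z,t)=\tilde a(t)$ and, for $0\le i<r$,
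$$h_i(z,t_1,\dots,t_i)=\sum_{t_{i+1},\dots,t_r\in\{0,1\}}\tilde c_z(t)\,\tilde a(t).$$
The vector $[h_r]$ is obtained from $[\tilde a]$ by attaching $j$ factors $\mathbf u$. For $i\ge1$, the function $h_i$ has degree at most two in $t_i$, and $h_{i-1}$ is a known linear combination of its values at $t_i=0$ and $t_i=1$. Since $h_0=h$, applying Lemma 2(ii) $r$ times gives (7).

For (8), apply (7) to
$$h(z,z',t)=\tilde a(z)+t\,\tilde a(z'),\qquad z,z'\in\mathbb F^m,\quad t\in\mathbb F.$$
The polynomial $h(z,z',\cdot)$ determines both $\tilde a(z)$ and $\tilde a(z')$. One more use of Lemma 2(ii) produces either this pair or its product. The corresponding vectors (6) are, up to a permutation, the two right-hand sides in (8). ∎

These networks lose too much of the signal to be repeated $d$ times. The next lemma makes the loss exponentially small by keeping spare copies.

**Lemma 4.** *Let $\psi=[\tilde a]$, where $a:\{0,1\}^m\to\mathbb F$. Suppose that $\psi\xrightarrow{\alpha}\Phi$ in depth $T_0$, where $\Phi\ge0$ is a unit vector and $\alpha\ge1/2$. Then*
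$$\psi^{\otimes2m}\xrightarrow{\alpha'}\Phi,\qquad\alpha'=1-(1-\alpha)^{2m}\ge1-4^{-m},$$
*in depth $O(mT_0+m^2q)$.*

**Proof.** Put $\rho=1-\alpha$. We pass successively through the vectors

$$\sqrt{1-\rho^j}\,\Phi\oplus\sqrt{\rho^j}\,\psi^{\otimes(2m-j)},\qquad j=0,\dots,2m.\tag{9}$$

For $j<2m$, apply the given network to one factor of the second summand, using (R1) and (R2). That summand becomes
$$\sqrt{\alpha\rho^j}\,\Phi\otimes\psi^{\otimes(2m-j-1)}\ \oplus\ \sqrt{\rho^{j+1}}\,\psi^{\otimes(2m-j-1)}.$$
Erase the factors $\psi$ in the first of these two terms. Rule (R2) permits this because all factors are nonnegative. Now merge the two multiples of $\Phi$. Since $1-\rho^j+\alpha\rho^j=1-\rho^{j+1}$, we obtain (9) for $j+1$. Each passage has depth $T_0+O(mq)$. ∎

Label the nodes of $\mathcal C$ by $g\in\{0,1\}^m$, treating unused labels as constants. Let $a_0$ assign their values to the inputs and constants, and zero to the gates. Define

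$$a_{\ell+1}(g)=\begin{cases}1-a_\ell(g')a_\ell(g''),&g\text{ a gate with predecessors }g',g'',\\ a_\ell(g)^2,&\text{otherwise.}\end{cases}\tag{10}$$

Then $a_d$ gives the correct value of every node. Put $\psi_\ell=[\tilde a_\ell]$ and $\Psi=\psi_0^{\otimes2m}$. Let $s=1$ if the output of $\mathcal C$ is $1$, and $s=-1$ otherwise.

**Lemma 5.** *There are a known network $F$ and two known coordinates $i_0,i_1$ such that*

$$s\bigl(F(\Psi)_{i_1}-F(\Psi)_{i_0}\bigr)\ge0.95.\tag{11}$$

*The depth of $F$ is $O(dm^9)$, and its width satisfies $2^{m^2}\le W\le2^{O(m^2\log m)}$. Its matrices have rational entries with $O(m)$ bits and can be printed from $\mathcal C$ in work space $m^{O(1)}$.*

**Proof.** By (10), every value of $\tilde a_{\ell+1}$ is a known affine function of $a_\ell\otimes a_\ell$. The second relation in (8), followed by (7), therefore gives
$$\psi_\ell\xrightarrow{\theta^{3m+1}}\psi_{\ell+1}.$$
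Applied to one factor, the first relation in (8) gives, for $\psi=\psi_{\ell+1}$,
$$\psi^{\otimes j}\to\sqrt{\theta^{m+1}}\,\psi^{\otimes(j+1)}\oplus\sqrt{1-\theta^{m+1}}\,\psi^{\otimes(j-1)}.$$
After the factors of the second summand are erased, this reads $\psi^{\otimes j}\xrightarrow{\theta^{m+1}}\psi^{\otimes(j+1)}$. Using it for $j=1,\dots,2m-1$, we obtain

$$\psi_\ell\xrightarrow{\alpha}\psi_{\ell+1}^{\otimes2m},\qquad\alpha=\theta^{2m^2+4m}\ge1-\frac{12m^2}q\ge\frac12,\tag{12}$$

in depth $O(m^2q^3)=O(m^8)$. By Lemma 4, we can pass from $\psi_\ell^{\otimes2m}$ to $\psi_{\ell+1}^{\otimes2m}$ with weight at least $1-4^{-m}$, in depth $O(m^9)$.

The output $o\in\{0,1\}$ of $\mathcal C$ is a value of $a_d$. Thus (7) with $j=0$, together with Lemma 4, takes $\psi_d^{\otimes2m}$ to $e_o$ with weight at least $1-4^{-m}$.

Concatenate these $d+1$ networks, leaving the extra coordinate of each one untouched afterwards. The image of $\Psi$ is $c\,e_o\oplus\zeta$, where $\zeta\in\mathbb R^{d+1}$, $c\ge0$ and
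$$c^2\ge1-(d+1)4^{-m}\ge63/64.$$
This gives (11) with $0.99$ in place of $0.95$.

Apart from $\zeta$, every intermediate vector lies in a direct sum of a bounded number of tensor products. Each product has $O(m)$ factors of dimension $q^{O(m)}$, including the spare coordinates. Zero coordinates are reused, so $W\le q^{O(m^2)}$. The dimension of $\Psi$ gives the lower bound on $W$.

Next we make the entries rational. Every reflection vector $v$ used above is a difference of two orthogonal unit vectors, so $\|v\|=\sqrt2$. Let $T_F$ be the depth. Replace $v$ by a dyadic vector at distance at most $1/(200T_F)$, without enlarging its support. This needs $O(m)$ bits per entry. Each layer matrix remains exactly orthogonal and changes by at most $1/(100T_F)$ in norm. By (5), $F(\Psi)$ changes by at most $0.01$, and (11) follows.

Finally, a layer and a coordinate are specified by $m^{O(1)}$ bits. The permutations and the functions $\Gamma$ are computed from these indices by rearranging, counting, and summing field elements over at most $2m$ Boolean variables at a time. The entries of each $v$ arise from rationals with $m^{O(1)}$ bits by a bounded number of arithmetic operations and square roots. All this takes work space $m^{O(1)}$. ∎

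We now turn the network into an AVE.

**Theorem 1.** *There is an absolute integer constant $c_0$ with the following property. Let $\mathcal C$ have at most $2^m$ nodes and depth at most $d$, where $m\ge6$ and $1\le d<2^m$. Put $T=c_0dm^9$, choose an integer $\kappa\in[2,T]$, and let $\nu=1-1/\kappa$. Then there are known $A$, $x^{(0)}$ and $w$, and a vector $b$ depending on the input of $\mathcal C$, such that the following hold.*

*(i) $A$ is symmetric and $A^{-1}=\nu^2A$, so that $\|A^{-1}\|=\nu$. Its order is $n\le2^{O(m^2\log m)}$, and it has $O(\log^2n)$ nonzero entries per row.*

*(ii) Whenever*

$$\|\hat x-x^*\|\le\tfrac13\nu^T\|x^{(0)}-x^*\|,\tag{13}$$

*the output of $\mathcal C$ is $1$ if and only if $w^\top\hat x>0$. For $\kappa=T$, gaining one digit implies (13).*

*(iii) All entries are rationals with $m^{O(1)}$ bits. In work space $m^{O(1)}$ one can print $A$, $x^{(0)}$, $w$, and a circuit of depth $m^{O(1)}$ that computes $b$ from the input of $\mathcal C$.*

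**Proof.** Choose $c_0$ so that the network $F$ of Lemma 5 has depth less than $T$. Append identity layers until there are $M=T+6\kappa^2$ layers, and write the $t$th layer as $\zeta\mapsto\sigma_t(Q_t\zeta)$. On block vectors $\xi=(\xi_1,\dots,\xi_M)$, define
$$Q\xi=(Q_1\xi_M,Q_2\xi_1,\dots,Q_M\xi_{M-1}),\qquad\sigma(\xi)=(\sigma_1(\xi_1),\dots,\sigma_M(\xi_M)).$$
The matrix $Q$ is orthogonal. Put $\bar\Psi=(0,\dots,0,\Psi)$. By the contraction principle, there is a unique $\xi$ with

$$\xi=\nu Q\bigl(\sigma(\xi)+\bar\Psi\bigr).\tag{14}$$

Let $\Psi'=\Psi+\xi_M$. By (5) and induction on $t$, we have $\|\xi_t\|=\nu^t\|\Psi'\|$ for all $t$, and $\xi_t=\nu^tF(\Psi')$ for $t\ge T$. Since $\nu^M\le e^{-6\kappa}$ and $\nu^2/(1-\nu^2)\le\kappa/2$, it follows that

$$\|\Psi'\|\le1.01,\qquad\|\xi_M\|\le1.01e^{-6\kappa},\qquad\|\xi\|\le1.01\sqrt{\kappa/2}.\tag{15}$$

In particular, (11) holds for $\Psi'$ with $0.9$ in place of $0.95$.

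Let $w_0$ have the block $e_{i_1}-e_{i_0}$ in positions $T,\dots,T+\kappa-1$, and zero blocks elsewhere. Then $\|w_0\|=\sqrt{2\kappa}$ and

$$s\,w_0^\top\xi\ge0.9\,\kappa\nu^T(1-\nu^\kappa)\ge0.56\,\kappa\nu^T.\tag{16}$$

Let $\beta_i=0$ at the coordinates where $\sigma$ takes an absolute value, and $\beta_i=2$ at the others. Every coordinate of $\xi$ has modulus at most $1.01$, so

$$|\xi+\beta|=\sigma(\xi)+\beta.\tag{17}$$

Also $w_0^\top\beta=0$. With $p=(1,-1)^\top$, define
$$A=\frac1{2\nu}\bigl(Q\otimes p|p|^\top+Q^\top\otimes|p|p^\top\bigr),\qquad b=\bigl(\bar\Psi+\nu^{-1}Q^\top\beta-\beta\bigr)\otimes|p|,$$
$$x^{(0)}=\beta\otimes p,\qquad w=w_0\otimes(1,0)^\top.$$
The matrix $A$ is symmetric. From $p^\top|p|=0$ and $pp^\top+|p||p|^\top=2I$, we get $A^2=\nu^{-2}I$. Its order is $n=2MW$, and each row has at most $12q^2=O(\log^2n)$ nonzero entries. This proves (i).

For any $\zeta$, we have $A(\zeta\otimes p)=\nu^{-1}Q^\top\zeta\otimes|p|$. Hence (14) and (17) show that the solution of (1) is
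$$x^*=(\xi+\beta)\otimes p.$$
Therefore $w^\top x^*=w_0^\top\xi$ and $\|x^{(0)}-x^*\|\le1.01\sqrt\kappa$. Under (13),
$$|w^\top(\hat x-x^*)|\le\tfrac13\nu^T\sqrt{2\kappa}\cdot1.01\sqrt\kappa<0.48\,\kappa\nu^T.$$
By (16), $w^\top\hat x$ has the sign $s$. For $\kappa=T$ we have $\nu^T\ge1/3$, which completes the proof of (ii).

Each entry of $\Psi$ is $q^{-m^2}$ or $0$, according to whether $2m$ equations of the form $\tilde a_0(z)=t$ all hold. Each $\tilde a_0(z)$ is a sum of $2^m$ field elements and can be computed by a balanced tree. Together with Lemma 5, this proves (iii). ∎

Method (3) with $\omega=1$ reaches (13) within $T+2\kappa\le3T$ steps. Thus, for each contraction factor in Theorem 1, its iteration count is $O(m^9)$ times the depth bound of the circuit being evaluated.

The next theorem also treats the quadratic program

$$\min_{u\ge0}\ \tfrac12u^\top Hu+c^\top u,\qquad H=H^\top,\quad K^{-1}I\preceq H\preceq I,\tag{18}$$

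where $K\ge2$ is an integer. Here gaining one digit refers to the distance from the minimizer $u^*$.

**Theorem 2.** *For each fixed $\gamma\in[0,1)$, the following statements are equivalent.*

*(a) Given any circuit of size $S$ and a bound $d\le S$ on its depth, a Turing machine can print, in work space $\log^{O(1)}S$, an equivalent circuit of depth $d^\gamma\log^{O(1)}S$.*

*(b) For the AVE under (2), one digit can be gained in parallel time $\tilde O(\kappa^\gamma)$.*

*(c) Statement (b) holds for symmetric matrices with $A^{-1}=\nu^2A$ and the sparsity in Theorem 1(i).*

*(d) Statement (b) holds for lower triangular matrices.*

*(e) For the AVE under (2) with $A$ symmetric positive definite, one digit can be gained in parallel time $\tilde O(\kappa^{\gamma/2})$.*

*(f) For (18), one digit can be gained in parallel time $\tilde O(K^{\gamma/2})$.*

**Proof.** We use two standard facts. First, a fixed number of transformations in polylogarithmic work space can be composed in polylogarithmic work space. Second, a parallel algorithm of time $\Delta\ge1$ can be simulated in work space $\tilde O(\Delta)$ [19].

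*(a) implies (b).* The Picard iteration gains one digit in $3\kappa$ steps. The vector $x^*$ solves a nonsingular linear system formed from the data, so it has polynomial bit length. The initial error is therefore either zero, which can be tested, or at least $2^{-N^{O(1)}}$. Since the iteration is a contraction, it suffices to round the iterates to $N^{O(1)}$ bits. This gives a parallel algorithm of time $\tilde O(\kappa)$, to which we apply (a).

*(a) implies (f).* We use the modulus iteration; see [20]. Let $\lambda=\lceil\sqrt K\rceil$. By complementarity, $\bar x=u^*-\lambda(Hu^*+c)$ satisfies $\bar x_+=u^*$ and is a fixed point of
$$x\mapsto(I+\lambda H)^{-1}\bigl((I-\lambda H)|x|-2\lambda c\bigr).$$
The eigenvalues of $\lambda H$ lie in $[1/\lambda,\lambda]$, so the contraction factor is at most $(\lambda-1)/(\lambda+1)$. The starting vector $u^{(0)}-\lambda(Hu^{(0)}+c)$ has error at most $\lambda\|u^{(0)}-u^*\|$. Hence $O(\lambda\log\lambda)$ steps, followed by taking the positive part, gain one digit. Round as before and apply (a).

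*(f) implies (e).* Equation (1) is equivalent to

$$x_-=Hx_++c,\qquad H=(A+I)^{-1}(A-I),\quad c=-(A+I)^{-1}b.\tag{19}$$

If $A$ is symmetric positive definite, then $H$ satisfies (18) with $K=2\kappa$, and $u^*=x^*_+$. Start from $u^{(0)}=x^{(0)}_+$, compute $\hat u$ by (f), and return $\hat x=(I-H)\hat u-c$. Neither conversion increases the error.

Clearly (b) implies (c) and (d). It remains to derive (a) from each of (c), (d) and (e). We may use NAND gates and treat each output of the given circuit separately. Apply Theorem 1 with $m=O(\log S)$ and $\kappa=T$.

*(c) implies (a).* Compute $b$, run the assumed algorithm, and test the sign of $w^\top\hat x$. The input of the algorithm has length $2^{m^{O(1)}}$. The resulting circuit therefore has depth $T^\gamma m^{O(1)}=d^\gamma\log^{O(1)}S$ and can be printed in the required space.

*(d) implies (a).* Let $Q^\circ$ be $Q$ with its upper right block replaced by zero. It is strictly lower triangular. Put
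$$C=\nu\bigl((1-\delta)Q^\circ+\delta I\bigr),\qquad\delta=\frac1{400\kappa^2}.$$
Then $C$ is lower triangular and nonsingular, and $\|C\|\le\nu$. Let $\xi'$ solve $\xi'=C\sigma(\xi')+\nu Q\bar\Psi$. Comparison with (14), using (15), gives
$$\|\xi'-\xi\|\le\kappa\bigl(\|\xi_M\|+2\delta\|\xi\|\bigr)\le0.01.$$
Thus (17) also holds for $\xi'$, and $\xi'+\beta$ solves
$$C^{-1}x-|x|=C^{-1}(\beta+\nu Q\bar\Psi)-\beta.$$
By (16), $s\,w_0^\top(\xi'+\beta)\ge0.17\kappa$. Gaining one digit from the initial vector $\beta$ determines this functional within
$$\tfrac1{10}\sqrt{2\kappa}\,\|\xi'\|\le0.11\kappa,$$
and so determines $s$. The new data are obtained by matrix arithmetic, and we finish as for (c).

*(e) implies (a).* For the matrix of Theorem 1, the matrix $H$ in (19) has eigenvalues $(2\kappa-1)^{\pm1}$. Put
$$H'=\frac H{4\kappa},\qquad A'=(I-H')^{-1}(I+H'),\qquad b'=-\frac{(A'+I)c}{4\kappa}.$$
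Then $A'$ is symmetric positive definite, and
$$1-\|A'^{-1}\|=\frac2{8\kappa^2-4\kappa+1}\ge\frac1{4\kappa^2}.$$
Let $G(x)=x_+-x_-/(4\kappa)$. By (19), the solution of $A'x-|x|=b'$ is $G(x^*)$. The map $G$ is nonexpansive. Also $w^\top G(x^*)=w^\top x^*$, because $x^*$ is positive on the support of $w$. The estimate in the proof of Theorem 1(ii) thus shows that gaining one digit from $G(x^{(0)})$ determines $s$. By (e), this takes time $\tilde O((4\kappa^2)^{\gamma/2})$, and we finish as for (c). ∎

The matrices $A'$ and $H'$ are linear combinations of $I$ and $A$. Consequently, (e) and (f) remain equivalent to (a) when they are restricted to sparse matrices with only two distinct eigenvalues.

**Corollary 1.** *Suppose that one of (b)–(f) holds for some $\gamma<1$. Then, for every $\eta>0$, every problem in $\mathrm P$ has a parallel algorithm of time $O(N^\eta)$, and*
$$\mathrm P\subseteq\mathrm{DSPACE}(N^\eta).$$
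*In particular, $\mathrm P\ne\mathrm{PSPACE}$.*

**Proof.** A problem in $\mathrm P$ has circuits of size and depth $O(N^r)$, for some constant $r$, that can be printed in logarithmic space. Apply (a) a fixed number $j$ of times. The printing space remains polylogarithmic, and the depth becomes $\tilde O(N^{r\gamma^j})$. Choose $j$ with $r\gamma^j<\eta$. The space bound follows from [19], and the last assertion follows from the space hierarchy theorem. ∎

For comparison, Williams's general simulation [21] of time $t$ uses space $O(\sqrt{t\log t})$.

Suppose now that, for some $\eta>0$, some problem in $\mathrm P$ has no parallel algorithm of time $O(N^\eta)$. Then the exponent $1$ in the count for (3) is optimal, and so is the exponent $1/2$ for (18). This covers every iteration whose steps take parallel time $\tilde O(1)$, including steps built from triangular solves, Newton systems, or polynomially many trial parameters. Some assumption is necessary, since $\mathrm P=\mathrm{NC}$ would imply (b) with $\gamma=0$.

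The same conclusion applies to the modified SOR-like method on its own class of problems. For $\omega=1$, the convergence condition in [5, Theorem 1] reads
$$\varrho:=\|(D-L)^{-1}U\|+\|(D-L)^{-1}\|<1,$$
and (4) then gains one digit in $O(1/(1-\varrho))$ steps. Every matrix in (d) satisfies this condition with $\varrho\le\nu$. Under the same assumption, the exponent of $1/(1-\varrho)$ therefore cannot be lowered on this class.

## 3. Examples

Two examples explain why the construction needs both the encoding (6) and the spare copies.

**Example 1.** In Lemma 1, take $\psi_1=e_1$, $\psi_2=e_2$, $\phi_1=\phi_2=e_3$ and $\tau=0$. The $i$th fold replaces $(\xi_i,\xi_3)$ by their minimum and maximum. Thus the gates of comparator circuits [22] are special folds and cause no loss.

General gates behave differently. Suppose that a nonexpansive map sends each pair of bits $(a,a')$ to $c\,(a,\ a+a'\bmod2)$. Comparing $(0,0)$ with $(1,0)$ gives $|c|\le2^{-1/2}$. Storing one bit per coordinate can therefore cost a constant factor at every level.

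**Example 2.** Take $m=6$ and $q=877$. The network (12) uses Lemma 2(ii) $96$ times, so its weight is
$$\alpha=(873/877)^{96}\approx0.645.$$
Over $63$ levels, this would leave a weight of about $10^{-12}$. With the twelve copies of Lemma 4, the loss per level is $(1-\alpha)^{12}\approx4\times10^{-6}$, and the remaining weight exceeds $0.999$.

The width is already at least $877^{84}$. The construction is intended for asymptotic analysis, and no numerical experiments are reported.

## 4. Conclusions

Under condition (2), gaining one digit for the AVE has the same parallel complexity as evaluating a general circuit of depth $\kappa$, up to polylogarithmic factors in time and a quasi-polynomial change in size. This remains true when $A^{-1}$ is a multiple of the sparse matrix $A$, so the obstacle is not the cost of the inverse. Unless every polynomial-time problem has parallel algorithms of time $O(N^\eta)$ for all $\eta>0$, the SOR-like method already has the best exponent of $\kappa$.

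The results concern worst-case parallel time. They do not exclude bounds containing a power of $n$, such as those of interior-point methods. Whether Theorem 1 holds with $n$ polynomial in the size of the circuit is left open.

## References

[1] O. L. Mangasarian and R. R. Meyer, "Absolute value equations," *Linear Algebra and Its Applications*, vol. 419, pp. 359–367, 2006.

[2] M. Hladík, H. Moosaei, F. Hashemi, S. Ketabchi, and P. M. Pardalos, "An overview of absolute value equations: from theory to solution methods and challenges," arXiv:2404.06319, 2024.

[3] O. L. Mangasarian, "A generalized Newton method for absolute value equations," *Optimization Letters*, vol. 3, pp. 101–108, 2009.

[4] Y.-F. Ke and C.-F. Ma, "SOR-like iteration method for solving absolute value equations," *Applied Mathematics and Computation*, vol. 311, pp. 195–202, 2017.

[5] C.-X. Li and S.-L. Wu, "Modified SOR-like method for absolute value equations," *Mathematical Problems in Engineering*, vol. 2020, 2020.

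[6] J. Rohn, V. Hooshyarbakhsh, and R. Farhadsefat, "An iterative method for solving absolute value equations and sufficient conditions for unique solvability," *Optimization Letters*, vol. 8, pp. 35–44, 2014.

[7] J. Liu, T. Luo, C. Chen, and D. Han, "SOR-like iteration and FPI are consistent when they are equipped with certain optimal iterative parameters," arXiv:2412.12608, 2024.

[8] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[9] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[10] L. Csanky, "Fast parallel matrix inversion algorithms," *SIAM Journal on Computing*, vol. 5, pp. 618–623, 1976.

[11] S. A. Cook, "A taxonomy of problems with fast parallel algorithms," *Information and Control*, vol. 64, pp. 2–22, 1985.

[12] D. Dobkin, R. J. Lipton, and S. Reiss, "Linear programming is log-space hard for P," *Information Processing Letters*, vol. 8, pp. 96–97, 1979.

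[13] Y. T. Kalai, R. Raz, and O. Regev, "On the space complexity of linear programming with preprocessing," in *Proceedings of ITCS*, 2016.

[14] A. W. Harrow, A. Hassidim, and S. Lloyd, "Quantum algorithm for linear systems of equations," *Physical Review Letters*, vol. 103, Article 150502, 2009.

[15] C. Lund, L. Fortnow, H. Karloff, and N. Nisan, "Algebraic methods for interactive proof systems," *Journal of the ACM*, vol. 39, pp. 859–868, 1992.

[16] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: interactive proofs for muggles," *Journal of the ACM*, vol. 62, Article 27, 2015.

[17] R. Raz, "Quantum information and the PCP theorem," *Algorithmica*, vol. 55, pp. 462–489, 2009.

[18] U. Brehm, "Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$," *Journal of Geometry*, vol. 16, pp. 187–193, 1981.

[19] A. Borodin, "On relating time and space to size and depth," *SIAM Journal on Computing*, vol. 6, pp. 733–744, 1977.

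[20] Z.-Z. Bai, "Modulus-based matrix splitting iteration methods for linear complementarity problems," *Numerical Linear Algebra with Applications*, vol. 17, pp. 917–933, 2010.

[21] R. R. Williams, "Simulating time with square-root space," in *Proceedings of STOC*, 2025.

[22] E. W. Mayr and A. Subramanian, "The complexity of circuit value and network stability," *Journal of Computer and System Sciences*, vol. 44, pp. 302–323, 1992.
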